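# A SHORT PROOF OF THE LEAST-ELEMENT CHARACTERIZATION OF HIDDEN Z-MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang proved that a real square matrix $M$ belongs to the class $\mathcal C$ of hidden Z-matrices if and only if there is a simplicial cone under whose ordering every nonempty feasible set of a linear complementarity problem $(q,M)$ has a least element, and this element solves the problem. We give a short, self-contained proof of both implications. It uses no K-matrices, Leontief matrices or feasible bases, and it does not use the Cottle–Veinott theorem. The proof also shows that membership in $\mathcal C$ follows as soon as the least-element property holds for some pointed convex cone and for $n$ explicit vectors $q$, where $n$ is the order of $M$.

AMS Subject Classification: 90C33, 15A39, 15B48

Key Words: Hidden Z-matrices, least elements, cone orderings, linear complementarity.

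### EXPLANATION

Some linear complementarity problems can be solved by linear programming because their solution is the smallest feasible point, once "smallest" is suitably interpreted. Pang identified the matrices for which a single simplicial cone provides such an interpretation for every feasible problem. His proof draws on the structure theory of several classes of matrices. This paper obtains the result from the signs of the matrix entries and two minimizations over compact sets.

## 1. INTRODUCTION

Cottle and Veinott [3] characterized K-matrices by a least-element property of the associated linear complementarity problems, and Tamir [10] did the same for Z-matrices. Mangasarian [7] then found a larger class $\mathcal C$, now called the hidden Z-matrices, whose complementarity problems can be solved as linear programs. Cottle and Pang [1] explained his result by means of least elements. Finally, Pang [9, Theorem 4.2] showed that a least-element property, taken with respect to a simplicial cone, characterizes $\mathcal C$. A textbook account of the subject is in [2, Section 3.11]. Our aim is to simplify both halves of the proof of Pang's theorem.

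The first half derives the least-element property from $M\in\mathcal C$. In [9] it is deduced from results quoted from [1]. The standard treatment begins with a structure theorem for the Z-matrices $X$ and $Y=MX$ in the definition of $\mathcal C$: the matrix $X$ is nonsingular, and a K-matrix can be assembled from rows of $X$ and $Y$ (see [2], as restated in [5, Theorem 2.1]). The shortest proof of this that we know is given by Klaus [6, Lemma 3.11], for the block version due to Mohan and Neogy [8]. It extracts a feasible basis of a dual system, shows that the basis is complementary, and applies the Fiedler–Pták characterization of K-matrices [4]. The K-matrix yields a componentwise lower bound on the transformed feasible set, after which the classical lattice argument for Z-matrices applies.

We omit the structure theorem altogether. The lattice argument needs only a lower bound on one positive linear form, and the definition of $\mathcal C$ supplies that bound directly. We can therefore construct the least element first. The nonsingularity of $X$ then follows because a set with a least element contains no line.

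For the converse, Pang changes coordinates by the generators of the cone and constructs two Z-matrices from $n$ test problems. To verify the remaining condition in the definition of $\mathcal C$, he extends the Cottle–Veinott theorem to cone orderings and extracts a basis from the resulting generalized Leontief property. We keep his test problems and his two matrices, but work in the original coordinates. If the remaining condition failed, one could step from a least element to a smaller feasible point. This argument needs only that the cone be pointed, and it uses no problems other than the test problems.

The ingredients we retain are known. Besides Pang's test problems, they are the lattice argument (see [10] and [2, Section 3.11]), the linear form, which is Mangasarian's objective function [7] in other coordinates, and Ville's theorem of the alternative [11]. Theorems of the alternative have been applied to $\mathcal C$ before, for example in [6, Theorem 3.12]. Our contribution is to arrange these ingredients so that nothing else is needed.

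Section 2 contains the definitions and a proof of Ville's theorem. Section 3 constructs the least element, and Section 4 proves the characterization.

## 2. BACKGROUND

**2.1. Basic Definitions and Notations.** Vectors and matrices are real, and $e^k$ is the $k$-th unit vector. For vectors, the symbols $\le$, $<$, $\min$ and $z^+=\max(z,0)$ are understood componentwise.

Let $M\in R^{n\times n}$ and $q\in R^n$. The *feasible set* of the linear complementarity problem $(q,M)$ is

$$F(q,M)=\{x\in R^n:\ x\ge 0,\ q+Mx\ge 0\}.$$

A point $x$ of this set *solves* $(q,M)$ if $x^T(q+Mx)=0$.

A *Z-matrix* is a square matrix with no positive entry off the diagonal. We write $M\in\mathcal C$ if there are Z-matrices $X,Y\in R^{n\times n}$ such that

(M1) $\quad MX=Y$,

(M2) $\quad r^TX+s^TY>0$ for some vectors $r,s\ge 0$.

As in [9], a *cone* is a set $C\subseteq R^n$ that contains $0$ and is closed under addition and under multiplication by nonnegative scalars. It need not be topologically closed. It is *pointed* if $C\cap(-C)=\{0\}$, in which case

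$$x\le_C y\iff y-x\in C$$

defines a partial ordering. It is *simplicial* if it equals $\operatorname{pos}(G)=\{Gv:v\ge0\}$ for a nonsingular $G\in R^{n\times n}$. Simplicial cones are pointed. A point $\bar x\in S$ is the *least element* of $S$ under $\le_C$ if $\bar x\le_C x$ for all $x\in S$.

**2.2. Known Results.** Apart from the existence of a minimum of a continuous function on a nonempty compact set, we need one classical fact. Its standard least-squares proof is included for completeness.

**Theorem 2.1.** (Ville [11]) *Let $A\in R^{m\times n}$. If $u=0$ is the only solution of $u\ge0$, $Au\le0$, then $y^TA>0$ for some $y\ge0$.*

**Proof:** Let $u$ minimize the differentiable function $\frac12\|(Au)^+\|^2$ on the simplex $\{u\ge0:\sum_i u_i=1\}$. Put $y=(Au)^+$, which is nonzero by hypothesis. The gradient at $u$ is $A^Ty$, and the derivative in each direction $e^k-u$ is nonnegative. Hence $y^TAe^k\ge y^TAu=\|y\|^2>0$ for every $k$. ∎

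## 3. POLYHEDRAL SETS HAVING LEAST ELEMENTS

The next proposition makes no nonsingularity assumption.

**Proposition 3.1.** *Let $X,Y\in R^{n\times n}$ be Z-matrices satisfying (M2), and let $q\in R^n$. If*

$$V_q=\{v\in R^n:\ Xv\ge0,\ q+Yv\ge0\}$$

*is nonempty, then it has a componentwise least element $\bar v$, and $(X\bar v)^T(q+Y\bar v)=0$.*

**Proof:** Put $h(v)=\min(Xv,\,q+Yv)$, so that $V_q=\{v:h(v)\ge0\}$. Since $X$ and $Y$ are Z-matrices,

$$u\le v\ \text{ and }\ u_i=v_i\quad\Longrightarrow\quad h_i(u)\ge h_i(v).\tag{3.1}$$

Put $c^T=r^TX+s^TY>0$. Then $c^Tv\ge -s^Tq$ on $V_q$. Fix $a\in V_q$. The nonempty closed set $S=\{v\in V_q:v\le a\}$ is bounded, because its points satisfy $a-v\ge0$ and $c^T(a-v)\le c^Ta+s^Tq$. Let $\bar v$ minimize $c^Tv$ on $S$.

Given $v\in V_q$, let $u=\min(v,\bar v)$. Each $u_i$ equals $v_i$ or $\bar v_i$, so (3.1) gives $h(u)\ge0$. Thus $u\in S$ and $u\le\bar v$. As $c>0$, minimality forces $u=\bar v$, that is, $\bar v\le v$. So $\bar v$ is the least element of $V_q$.

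Suppose that $h_i(\bar v)>0$ for some $i$. For small $\varepsilon>0$, the point $\bar v-\varepsilon e^i$ satisfies $h_i\ge0$ by continuity, and $h_j\ge0$ for $j\ne i$ by (3.1). It therefore lies in $V_q$, which is impossible since $\bar v$ is least. Hence $h(\bar v)=0$, and so $(X\bar v)^T(q+Y\bar v)=0$. ∎

## 4. CHARACTERIZATION OF $\mathcal C$

Pang's theorem is the equivalence of (4.1a) and (4.1b) below. Condition (4.1c) records the part of (4.1b) that the converse uses.

**Theorem 4.1.** *Let $M\in R^{n\times n}$, and put $q^k=e^k-Me^k$ for $k=1,\dots,n$. Then these three conditions are equivalent.*

(4.1a) *$M\in\mathcal C$.*

(4.1b) *There is a simplicial cone $C$ such that, for every $q$ with $F(q,M)\ne\emptyset$, the set $F(q,M)$ has a least element under $\le_C$, and this element solves $(q,M)$.*

(4.1c) *There is a pointed cone $C$ such that, for $k=1,\dots,n$, the set $F(q^k,M)$ has a least element $x^k$ under $\le_C$, and $x^k$ solves $(q^k,M)$.*

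**Proof:** (4.1a) ⇒ (4.1b). Let $X$ and $Y$ be Z-matrices satisfying (M1) and (M2). If $Xv=0$, then $Yv=MXv=0$, so $V_0$ contains every real multiple of $v$. By Proposition 3.1, $V_0$ has a least element, and hence $v=0$. Thus $X$ is nonsingular and $C=\operatorname{pos}(X)$ is simplicial.

The map $v\mapsto Xv$ takes $V_q$ onto $F(q,M)$ and carries $\le$ to $\le_C$. If $F(q,M)\neq\emptyset$, Proposition 3.1 therefore shows that $X\bar v$ is its least element and solves $(q,M)$.

(4.1b) ⇒ (4.1c). Since $q^k+Me^k=e^k$, the set $F(q^k,M)$ contains $e^k$, so (4.1b) applies to it.

(4.1c) ⇒ (4.1a). The feasible point $e^k$ does not solve $(q^k,M)$, because $(e^k)^T(q^k+Me^k)=1$. Hence $d^k=e^k-x^k$ is a nonzero element of $C$. Since $x^k$ is feasible,

$$d^k\le e^k\qquad\text{and}\qquad Md^k=e^k-(q^k+Mx^k)\le e^k.$$

So the matrix $X$ with columns $d^1,\dots,d^n$ and the matrix $Y=MX$ are Z-matrices.

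Suppose that $u\ge0$, $Xu\le0$ and $Yu\le0$. Then $x^1-Xu\in F(q^1,M)$. Since $x^1$ is least, $Xu\le_C0$. For each $k$ it follows that

$$0\ \le_C\ u_kd^k\ \le_C\ \sum_j u_jd^j=Xu\ \le_C\ 0 .$$

As $C$ is pointed and $d^k\neq0$, we get $u_k=0$. Thus $u=0$, and Theorem 2.1 applied to $A=\begin{pmatrix}X\\ Y\end{pmatrix}$ gives (M2). ∎

We close by illustrating (4.1c) with a cone that is not closed. The matrix is the one in the example of [9].

**Example.** Let $M=\begin{pmatrix}3&2\\0&-1\end{pmatrix}$, and order $R^2$ lexicographically, comparing second coordinates first. Here $q^1=(-2,0)^T$ and $q^2=(-2,2)^T$, so

$$F(q^1,M)=\{x: x_1\ge\tfrac23,\ x_2=0\},\qquad F(q^2,M)=\{x\ge0: 3x_1+2x_2\ge2,\ x_2\le2\}.$$

The point $(\frac23,0)^T$ is the least element of both sets and solves both problems. The proof produces the Z-matrices

$$X=\begin{pmatrix}1/3&-2/3\\0&1\end{pmatrix},\qquad Y=MX=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

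which satisfy (M2) with $r=(1,1)^T$ and $s=0$. The simplicial cone $\operatorname{pos}(X)$ then serves in (4.1b) for every feasible problem $(q,M)$.
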